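\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{axSP}{Strategy-proofness}
\newtheorem*{axAN}{Anonymity}
\newtheorem*{axEF}{Efficiency}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title{Efficient, anonymous, and strategy-proof social choice\\ on domains containing a regular family of preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median scheme is efficient, anonymous, and strategy-proof when an odd number of agents have single-peaked preferences in two dimensions. This paper proves a converse. At least two agents choose from an open connected subset of $\R^d$, $d\geq2$. The domain is any set of preferences with unique peaks that contains a regular family: one utility function for each peak, jointly $C^3$, with nondegenerate second derivatives and with ascent paths that lead to the peak. A weakly efficient, anonymous, and strategy-proof social choice function exists if and only if $d=2$, the number of agents is odd, and the whole domain is weakly single-peaked in a continuous coordinate system whose range is closed under medians. Every such function is the median scheme in such coordinates. For $d\geq3$, weak efficiency and strategy-proofness imply dictatorship. As an application, we list all functions satisfying the three axioms for Cobb--Douglas preferences over three budget shares.

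\medskip
\noindent\textbf{Keywords:} Strategy-proofness; Efficiency; Single-peakedness; Smooth preferences; The median scheme.

\noindent\textbf{JEL Classification:} D71
\end{abstract}

\section{Introduction}

This paper asks on which domains a collective choice in several dimensions can be efficient, anonymous, and strategy-proof. Choices of this kind include the schedule of an event, the division of a budget, and a joint forecast of probabilities.

We borrow our running example from \citet{yu}. An organizer chooses an event time $[l,r]$. Yu assumes that an agent gains when both endpoints move toward those of her favorite interval. For an odd number of agents, the three axioms then single out the median scheme, which takes the median start and the median end. Now suppose that agents have Cobb--Douglas preferences over the time before, during, and after the event. An agent's best start depends on the end, so the assumption fails. The organizer would like to know whether some other rule works, and what she would have to assume in order to decide on a third variable as well.

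The literature answers such questions one domain at a time. Large domains lead to dictatorship \citep{bp,zhou}. Rich multidimensional single-peaked domains lead to coordinatewise rules \citep{bj,bgs}. In finite models of this kind, efficiency requires either near-dictatorship or a median space of dimension at most two \citep{np}, and intervals form such a space \citep{block}.

Domains with one preference per peak offer far fewer ways to manipulate. For Euclidean preferences, \citet{pss92}, following \citet{kr}, show that the three axioms require two dimensions, an odd number of agents, and a median along orthogonal axes. \citet{stel} studies strictly convex norms, \citet{gms} determine when a marginal median is strategy-proof for a given norm, and \citet{jia} characterizes a class of translation-equivariant Euclidean rules in every dimension. All of these preferences are translates of a single one.

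Another branch of the literature derives the domain restriction from the existence of a good rule. \citet{css} and \citet{cm} obtain weak forms of single-peakedness from peak-only rules with an even number of agents. \citet{cz} obtain multidimensional single-peakedness from random rules on a finite set whose product structure is given in advance.

We assume no norm, no product structure, and no single-peakedness. We only ask that the alternative set be open and connected, that preferences have unique peaks, and that the domain contain one \emph{regular family}. This is a smooth, nondegenerate family with one preference per peak, whose ascent paths lead to the peaks. Euclidean and Cobb--Douglas preferences are examples. Our main result, Theorem~\ref{thm:main}, shows that the two-dimensional single-peaked model is then the only possibility. With at least two agents and two dimensions, the three axioms force the dimension to be two and the number of agents to be odd. They also produce coordinates, in general curvilinear, in which every preference of the domain is weakly single-peaked and the rule is the median scheme. Peak-onlyness and continuity in the peaks are thus conclusions. In three or more dimensions, only dictatorships remain when anonymity is dropped (Theorem~\ref{thm:dict}). For the Cobb--Douglas organizer there is a one-parameter family of solutions, all listed in Proposition~\ref{prop:cd}.

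The proof magnifies the rule around each alternative. The limit is a rule for Euclidean preferences, so the theorem of \citet{pss92} attaches two axes to that alternative. The main work is to show that incentives make these local axes fit together into global coordinates.

Section~\ref{sec:model} presents the model and the tools. Section~\ref{sec:tangent} introduces the magnification and treats three or more dimensions. Section~\ref{sec:two} proves the characterization and applies it. Section~\ref{sec:end} discusses the assumptions.

\section{The model}\label{sec:model}

Let the set of alternatives $A\subseteq\R^d$ be nonempty, open, and connected, with $d\geq2$. Let $N=\{1,\dots,n\}$ be the set of agents, with $n\geq2$. A \emph{domain} $\calP$ is a set of complete and transitive preferences on $A$, each having a unique best alternative, its \emph{peak}. A social choice function is a map $f:\calP^N\to A$.

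\begin{axSP}
For all $\succsim\,\in\calP^N$, $i\in N$, and $\succsim_i'\,\in\calP$, we have $f(\succsim)\succsim_i f(\succsim_i',\succsim_{-i})$.
\end{axSP}

\begin{axAN}
Permuting the reports does not change the outcome.
\end{axAN}

\begin{axEF}
At no profile do all agents strictly prefer some alternative to the outcome.
\end{axEF}

This is the weak form of efficiency, so our necessary conditions also hold under Pareto efficiency. We call $f$ \emph{dictatorial} if it always selects the peak of one fixed agent.

\subsection{Smooth and regular families}

Let $u:A\times A\to\R$ be $C^3$, and write $u_x=u(x,\cdot)$. We call $u$ a \emph{smooth family} if, for every $x\in A$,
\begin{itemize}
\item[(S1)] $x$ is the unique maximizer of $u_x$, and $G(x)=-D^2u_x(x)$ is positive definite;
\item[(S2)] the upper contour sets of $u_x$ are connected.
\end{itemize}
Put $\ip{a}{b}_z=a^{\top}G(z)b$, with norm $|\cdot|_z$, and let
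\[
\xi_x(z)=G(z)^{-1}\nabla u_x(z).
\]
This is a $C^1$ function of $(x,z)$. An \emph{ascent path} of $x$ is a solution of $\dot z=\xi_x(z)$ in $A$. A smooth family is \emph{regular} if
\begin{itemize}
\item[(R1)] the matrix $\partial^2u/\partial x\,\partial z$ is nonsingular everywhere;
\item[(R2)] every ascent path of $x$ extends to all positive times and converges to $x$.
\end{itemize}
Condition (R1) says that marginal utilities respond to the peak. Condition (R2) implies (S2), and it implies that $\xi_x(z)\neq0$ for $z\neq x$. It holds whenever $u_x$ has compact upper contour sets and no critical point other than $x$. A domain \emph{contains} the family if it contains the preference represented by each $u_x$. Its other members need not even be continuous.

\begin{example}\label{ex:breg}
Let $A$ be convex and let $\psi:A\to\R$ be $C^4$ with positive definite Hessian. Put $u_x(z)=\psi(z)+\nabla\psi(z)\cdot(x-z)$. Then $G=D^2\psi$ and $\xi_x(z)=x-z$, so the family is regular and its ascent paths are straight. The choice $\psi(z)=|z|^2/2$ gives Euclidean preferences. On the open simplex, $\psi(z)=\sum_jz_j\log z_j$ gives Cobb--Douglas preferences, $u_x(z)=\sum_jx_j\log z_j$. Other choices give the expected payoffs of other proper scoring rules.
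\end{example}

\begin{example}
Let $g:\R^d\to\R$ be $C^3$, with positive definite Hessian and a minimum at $0$. Then $u_x(z)=-g(z-x)$ is a regular family on $\R^d$.
\end{example}

From now on, $\calP$ contains a smooth family $u$. Differentiating the identity $\nabla u_x(x)=0$ gives
\begin{equation}\label{eq:xi}
\xi_x(z)=x-z+O(|x-z|^2),
\end{equation}
locally uniformly. For fixed $z$, the map $x\mapsto\xi_x(z)$ therefore has a local inverse $a\mapsto p(z,a)=z+a+O(|a|^2)$. In words, $p(z,a)$ is the nearby peak whose gradient at $z$ is $a$. By Taylor's formula, as $(a,h)\to0$,
\begin{equation}\label{eq:taylor}
u_{p(z,a)}(z+h)-u_{p(z,a)}(z)=\ip{a}{h}_z-\bigl(\tfrac12+o(1)\bigr)|h|_z^2 .
\end{equation}
Let $U(z,a)=\{v\in A\mid u_{p(z,a)}(v)\geq u_{p(z,a)}(z)\}$.

\begin{lemma}\label{lem:near}
Fix $z\in A$.
\begin{itemize}
\item[(a)] For small $a$, $z+h\in U(z,a)$ implies $|h|_z^2\leq3\ip{a}{h}_z$, and hence $|h|_z\leq3|a|_z$.
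\item[(b)] Let $g$ be $C^2$ near $z$, and $a=G(z)^{-1}\nabla g(z)$. For all small $t>0$, we have $g>g(z)$ on $U(z,ta)\setminus\{z\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $r$ such that (\ref{eq:taylor}) is at most $\ip{a}{h}_z-|h|_z^2/3$ whenever $|a|_z,|h|_z\leq r$. If $|a|_z<r/3$, then $U(z,a)$ misses the sphere $|h|_z=r$, and by (S2) it lies inside that sphere. This gives (a). For $z+h\in U(z,ta)$, part (a) gives $g(z+h)-g(z)\geq\ip{a}{h}_z-C|h|_z^2\geq(\frac1{3t}-C)|h|_z^2$ for a constant $C$. This gives (b).
\end{proof}

\subsection{Option sets and lemmata}

We say that an agent \emph{reports $x$} if she reports the preference represented by $u_x$. Fix a nonempty coalition $S$ and arbitrary reports outside $S$. Let $o(x)$ be the outcome when all members of $S$ report $x$. Following \citet{bp}, we call $O=\{o(x)\mid x\in A\}$ the \emph{option set} of $S$.

A vector $a$ is a \emph{normal} to a set $O$ at $z\in O$ if $a=G(z)^{-1}\nabla g(z)$ for some $C^2$ function $g$ whose restriction to $O$ has a local maximum at $z$. The zero vector is always a normal.

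\begin{lemma}\label{lem:opt}
Let $f$ be strategy-proof.
\begin{itemize}
\item[(a)] If the outcome is $z$, it remains $z$ when any reports are replaced by $z$.
\item[(b)] The point $o(x)$ maximizes $u_x$ on $O$. In particular $o(z)=z$ for $z\in O$. The set $O$ is closed in $A$.
\item[(c)] If $a$ is a normal to $O$ at $z$, then $o(p(z,ta))=z$ for all small $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
An agent who can obtain her peak must receive it, which gives (a). If the members of $S$ switch from $x$ to $x'$ one at a time, $u_x$ never increases, so $u_x(o(x))\geq u_x(o(x'))$. If $z\in A$ is a limit of points of $O$, this yields $u_z(o(z))\geq u_z(z)$, so $z=o(z)\in O$. Part (c) follows from (b) and Lemma~\ref{lem:near}, since $U(z,ta)\cap O=\{z\}$ for small $t$.
\end{proof}

By (b), merging a coalition into a single agent preserves strategy-proofness. We recover option sets from their normals by the invariance theorem of \citet{bony}, in the form given by \citet{redheffer}. Their hypothesis involves only the normals that come from $g(v)=-|v-c|^2$.

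\begin{lemma}[Bony]\label{lem:bony}
Let $O$ be closed in $A$, and let $V$ be a locally Lipschitz vector field on an open set $\Omega\subseteq A$. Suppose that $\ip{a}{V(z)}_z\leq0$ for every $z\in O\cap\Omega$ and every normal $a$ to $O$ at $z$. Then a solution of $\dot z=V(z)$ in $\Omega$ that starts in $O$ stays in $O$ at later times.
\end{lemma}

Taking constant fields, we see that if $O$ meets a connected open set and has no nonzero normal there, then $O$ contains that set.

\subsection{Charts and the median scheme}

Let $d=2$. A \emph{chart} is a continuous injection $\varphi=(\varphi_1,\varphi_2):A\to\R^2$ whose range contains the coordinatewise median of any three of its points. Its betweenness sets are
\[
B(x,y)=\{v\in A\mid \varphi_k(v)\text{ lies weakly between }\varphi_k(x)\text{ and }\varphi_k(y)\text{ for }k=1,2\}.
\]
A preference with peak $x$ is \emph{weakly single-peaked in $\varphi$} if $v\succsim z$ whenever $v\in B(x,z)$. For odd $n$ and peaks $x_1,\dots,x_n$, the \emph{median scheme in $\varphi$} selects the alternative $z$ with $\varphi_k(z)=\med_i\varphi_k(x_i)$ for $k=1,2$. The interval model uses the chart $[l,r]\mapsto(l,r)$. The next lemma is the known direction of our result, and its quadrant argument is that of \citet{block} and \citet{yu}.

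\begin{lemma}\label{lem:suff}
Let $n$ be odd, and let every preference in $\calP$ be weakly single-peaked in a chart $\varphi$. Then the median scheme in $\varphi$ is well defined, efficient, anonymous, and strategy-proof.
\end{lemma}

\begin{proof}
Identify $A$ with $\varphi(A)$, and let $M$ be the coordinatewise median of the peaks. Two majorities intersect, so each closed quadrant at $M$ contains a peak. Take a peak $x$ with $x_1=M_1$ and a peak $y$ with $y_2=M_2$. Take a third peak that is weakly opposite to $y$ in the first coordinate and to $x$ in the second. Then $M$ is the median of these three, so $M\in A$.

For any $v\in A$, a peak $w$ in the opposite quadrant satisfies $M\in B(w,v)$, which gives efficiency. In each coordinate, a misreport can only move the median away from the true peak, which gives strategy-proofness. Anonymity is clear.
\end{proof}

If single-peakedness is strict, as in \citet{yu}, the same argument gives Pareto efficiency.

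\section{Efficiency and strategy-proofness}\label{sec:tangent}

\subsection{Tangent schemes}

A \emph{Euclidean scheme} is a map $F:(\R^d)^N\to\R^d$ for agents who rank points by the distance from their peaks, measured by a common inner product. For such a scheme, efficiency and Pareto efficiency both mean that the outcome lies in the convex hull of the peaks.

\begin{lemma}[\citealp{pss92}]\label{lem:pss}
Let $d,n\geq2$. If a Euclidean scheme is efficient, anonymous, and strategy-proof, then $d=2$, $n$ is odd, and the scheme is the coordinatewise median with respect to a pair of orthogonal axes.
\end{lemma}

Let $\varepsilon$ range over $1,\frac12,\frac13,\dots$, and fix a free ultrafilter on this set. Taking the limit along the ultrafilter, define the \emph{tangent scheme} of $f$ at $z$ by
\[
F_z(a_1,\dots,a_n)=\lim_{\varepsilon}\frac{f\bigl(p(z,\varepsilon a_1),\dots,p(z,\varepsilon a_n)\bigr)-z}{\varepsilon}.
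\]
Although it is built from nearby peaks, it constrains $f$ at distant profiles as well.

\begin{lemma}\label{lem:tan}
Let $f$ be efficient and strategy-proof. Then $F_z$ is an efficient and strategy-proof Euclidean scheme for $\ip{\cdot}{\cdot}_z$, and it is anonymous if $f$ is. Moreover,
\begin{equation}\label{eq:foc}
f(x_1,\dots,x_n)=z\quad\Longrightarrow\quad F_z\bigl(\xi_{x_1}(z),\dots,\xi_{x_n}(z)\bigr)=0 .
\end{equation}
\end{lemma}

\begin{proof}
By efficiency, the outcome in the numerator lies in $U(z,\varepsilon a_i)$ for some $i$. So the quotient is bounded by Lemma~\ref{lem:near}(a), and the limit exists. By (\ref{eq:taylor}), uniformly for bounded $h$,
\[
\varepsilon^{-2}\bigl[u_{p(z,\varepsilon a)}(z+\varepsilon h)-u_{p(z,\varepsilon a)}(z)\bigr]\longrightarrow\tfrac12|a|_z^2-\tfrac12|a-h|_z^2 .
\]
Hence a profitable misreport under $F_z$, or a strict improvement for all agents, would give one under $f$ for some small $\varepsilon$. Anonymity passes to the limit.

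Suppose that $f(x_1,\dots,x_n)=z$. Then $z$ maximizes $u_{x_i}$ on the option set of $i$. By Lemma~\ref{lem:near}(b), the outcome remains $z$ when $i$ reports $p(z,\varepsilon\xi_{x_i}(z))$, provided that $\varepsilon$ is below a bound depending only on $x_i$ and $z$. Doing this for each agent in turn shows that the numerator is zero for all small $\varepsilon$.
\end{proof}

\subsection{Dictatorship in three or more dimensions}

We first remove anonymity from the Euclidean impossibility. The convexity of option sets in Step~3 is known in greater generality \citep{pss93,jia}, but efficiency allows a short direct proof.

\begin{lemma}\label{lem:euclid}
For $d\geq3$, every efficient and strategy-proof Euclidean scheme $F$ is dictatorial.
\end{lemma}

\begin{proof}
We use Lemmas~\ref{lem:opt} and~\ref{lem:bony} for the Euclidean family, where $p(z,a)=z+a$. We write $O_i(\cdot)$ for the option set of agent $i$, given the other reports.

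\emph{Step 1: two agents.} If $a\neq0$ is a normal to $O_1(y)$ at $z$, then $z=F(z+ta,y)$ lies on the segment $[z+ta,y]$. So $z-y$ is a nonnegative multiple of $a$. By Lemma~\ref{lem:bony}, $O_1(y)$ is invariant under rotations about $y$ and contractions toward $y$. Thus it is a closed ball about $y$, of radius $\rho(y)\in[0,\infty]$. Likewise, $O_2(x)$ is a ball about $x$ of radius $\tau(x)$. Efficiency gives
\[
\min\{\rho(y),|x-y|\}+\min\{\tau(x),|x-y|\}=|x-y| .
\]
Suppose $0<\rho(y)<\infty$. Then $\tau(x)=1$ for every $x$ at distance $\rho(y)+1$ from $y$. Hence $\rho(y')=|x-y'|-1$ for all these $x$ and every distant $y'$, which is absurd. If $\rho\equiv0$, agent 2 is a dictator. If $\rho(y)=\infty$ for some $y$, then $\tau(x)=0$ for all $x\neq y$. Every option set of agent 1 then contains all $x\neq y$ and is closed, so agent 1 is a dictator.

\emph{Step 2: reduction to three agents.} Call a coalition \emph{decisive} if the outcome is $x$ whenever all its members report $x$. By Step~1 and Lemma~\ref{lem:opt}(a), one of any two complementary nonempty coalitions is decisive. So a minimal decisive coalition $S$ is a proper subset of $N$. If $S$ is a singleton, we are done. Otherwise split it into nonempty parts $S_1,S_2$, and put $S_3=N\setminus S$. The union of any two of these parts is decisive. Merging each part gives an efficient and strategy-proof scheme $m(x,y,w)$ in which any two equal reports win. We show that no such scheme exists. Each claim below holds for all orders of the three agents.

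\emph{Step 3: option sets are convex.} Let $x\in[y,w]$. Agents 2 and 3 can each obtain $x$, so $m(x,y,w)$ is at least as close as $x$ to both $y$ and $w$. Hence it equals $x$, and $[y,w]\subseteq O_1(y,w)$. At any profile, $z=m(x,y,w)$ equals $m(x,y,z)$, so it is the point of $[y,z]$ nearest to $x$. Therefore
\begin{equation}\label{eq:obtuse}
(x-z)\cdot(y-z)\leq0 .
\end{equation}
By Lemmas~\ref{lem:opt}(c) and~\ref{lem:bony}, $O_1(y,w)$ is star-shaped about $y$.

Let $z,z'$ both be nearest points of $O_1(y,w)$ to an outside point $x$, and put $x_0=(x+z)/2$. Then $m(x_0,y,w)=z$, so $z$ lies in the convex hull of $x,y,w$. Also $m(x_0,z,w)=z$. Since $O_1(z,w)$ is star-shaped about $z$, all its points $v$ satisfy $(v-z)\cdot(x-z)\leq0$. For $v=m(x',z,w)$, we obtain
\[
|v-z|^2\leq2(v-z)\cdot(x'-z)\leq2(v-z)\cdot(x'-x),
\]
so $v\to z$ as $x'\to x$. Let $x'$ approach $x$ along the segment from $z'$. Then $m(x',y,w)=z'$, and agent 2 could obtain $v$. Hence $|y-z'|\leq|y-z|$, and by symmetry equality holds. The same is true for $w$. Thus $x,y,w$ are equidistant from $z$ and $z'$, and so is every point of their convex hull, including $z$. Therefore $z=z'$. A closed set with unique nearest points is convex, by the Bunt--Motzkin theorem \citep[Section~1.2]{schneider}.

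\emph{Step 4: if $x\in O_1(y,w)$ and $[x,y]$ meets $O_1(y',w)$, then $x\in O_1(y',w)$.} Let $v$ be a common point, and $z=m(x,y',w)$. Since $z$ is the projection of $x$ onto $O_1(y',w)$, we have $(v-x)\cdot(z-x)\geq|z-x|^2$. Since $x$ is the projection of $y$ onto $O_2(x,w)$, which contains $z$, we have $(y-x)\cdot(z-x)\leq0$. Hence $z=x$.

\emph{Step 5: option sets are segments.} Let $y\neq w$ and $I=O_1(y,w)$. By (\ref{eq:obtuse}), $I$ lies in the ball with diameter $[y,w]$. By efficiency, every normal at a point $z\in I$ off the line $yw$ lies in the span of $z-y$ and $z-w$. So Lemma~\ref{lem:bony} makes $I$ invariant under the rotations about that line.

Suppose $I\neq[y,w]$. Since $d\geq3$, the convex set $I$ then contains a ball about the midpoint of $[y,w]$. Take $y'$ close to $y$ and off the line, and put $I'=O_1(y',w)$. Projections onto convex sets are nonexpansive, so each $x\in I$ is within $|y-y'|$ of $m(x,y',w)\in I'$. The convex set $I'$ therefore contains the concentric ball of half the radius. For $x$ near $w$, both $[x,y]$ and $[x,y']$ meet this smaller ball. By Step~4, $I$ and $I'$ coincide in a small ball about $w$. Their common part has nonempty interior and lies in a half-space whose boundary passes through $w$, so its centroid differs from $w$. Yet rotational symmetry puts the centroid on both lines $yw$ and $y'w$, a contradiction.

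Thus $m(x,y,w)$ lies on all three sides of the triangle $xyw$. This is impossible for a nondegenerate triangle.
\end{proof}

\begin{theorem}\label{thm:dict}
Let $A\subseteq\R^d$ be open and connected, with $d\geq3$, and let the domain contain a smooth family. Then every efficient and strategy-proof social choice function is dictatorial.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tan} and~\ref{lem:euclid}, each $F_v$ has a dictator $i(v)$. Fix $z\in A$ and put $j=i(z)$. Let $O$ be the option set of $j$ when all others report $z$. For $v\in O$, we have two facts.
\begin{itemize}
\item[(i)] If $\xi_z(v)\neq0$, then $i(v)=j$. This is (\ref{eq:foc}) when $j$ reports $v$.
\item[(ii)] If $i(v)=j$, then every normal $a$ to $O$ at $v$ is zero. This is (\ref{eq:foc}) when $j$ reports $p(v,ta)$.
\end{itemize}
By (\ref{eq:xi}), $\xi_z$ does not vanish on a small punctured ball about $z$. The set $O$ meets this punctured ball because $j$ dictates in $F_z$. It has no nonzero normal there, so it contains the ball. By (i), the function $i(\cdot)$ is constant near $z$.

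Since $A$ is connected, $i(\cdot)\equiv j$. Now (ii) gives $O=A$, whatever $z$ is. Suppose that $j$ reports $x$, the others report any preferences, and the outcome is $z$. Replacing the other reports by $z$ keeps the outcome, so $z=x$. Thus $j$ can always obtain her peak.
\end{proof}

\section{Anonymity and the median scheme}\label{sec:two}

In Lemmas~\ref{lem:cont}--\ref{lem:all}, the family is regular and $f$ is efficient, anonymous, and strategy-proof. By Lemmas~\ref{lem:pss} and~\ref{lem:tan}, $d=2$ and $n$ is odd. Each $F_z$ is the median with respect to an unordered pair $E(z)$ of $\ip{\cdot}{\cdot}_z$-orthogonal lines. Given unit vectors $e_1(z),e_2(z)$ along these lines, put
\[
a_k=\ip{a}{e_k(z)}_z,\qquad\sigma_k(x,z)=\ip{\xi_x(z)}{e_k(z)}_z .
\]
Thus $\sigma_k(x,z)$ is the marginal utility of $u_x$ at $z$ in the direction $e_k(z)$. Condition (\ref{eq:foc}) becomes
\begin{equation}\label{eq:med}
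f(x_1,\dots,x_n)=z\quad\Longrightarrow\quad\med_i\sigma_k(x_i,z)=0\quad(k=1,2).
\end{equation}
This is the first-order condition for an issue-by-issue majority equilibrium \citep{kramer}, except that the issues vary with $z$ in a way that is so far unknown.

Split $N$ into coalitions of sizes $1$, $(n-1)/2$, and $(n-1)/2$. Let $m(x,y,w)$ be the outcome when they report $x$, $y$, and $w$. Let $O$ be the option set of one coalition when the other two report $y$ and $w$. If $a$ is a normal to $O$ at $z$, then (\ref{eq:med}) and Lemma~\ref{lem:opt}(c) give
\begin{equation}\label{eq:three}
\med\bigl(a_k,\sigma_k(y,z),\sigma_k(w,z)\bigr)=0\quad(k=1,2).
\end{equation}
No two of these three numbers have the same strict sign, so
\begin{equation}\label{eq:signs}
\sigma_k(y,z)\sigma_k(w,z)\leq0,\qquad\ip{a}{\xi_y(z)}_z\leq0,\qquad\ip{a}{\xi_w(z)}_z\leq0 .
\end{equation}
Also $m(y,y,w)=y$, because (\ref{eq:med}) makes $\xi_y$ vanish at the outcome.

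\subsection{The axes}

\begin{lemma}\label{lem:cont}
The vectors $e_1,e_2$ can be chosen continuously on $A$.
\end{lemma}

\begin{proof}
Fix $z$. Let $b,c$ be linearly independent vectors in opposite open quadrants of $E(z)$. Put $y=p(z,\varepsilon b)$, $w=p(z,\varepsilon c)$, and $O=\{m(x,y,w)\mid x\in A\}$. We claim that $z$ is interior to $O$ for some $\varepsilon$.

By (\ref{eq:xi}), $\varepsilon^{-1}\xi_y(z+\varepsilon h)\to b-h$ and $\varepsilon^{-1}\xi_w(z+\varepsilon h)\to c-h$, uniformly for bounded $h$. So there is $\delta>0$ with the following property: for small $\varepsilon$ and $|h|<\delta$, every vector within $\delta$ of $b+c$ is a nonnegative combination of $\xi_y$ and $\xi_w$ at $z+\varepsilon h$. By (\ref{eq:signs}) and Lemma~\ref{lem:bony}, moving along such a vector within this ball never leaves $O$.

Choose $s>0$ so small that $q=-s(b+c)$ satisfies $|q|<\delta$ and lies in the $E(z)$-rectangle spanned by $b$ and $c$. The median of $q,b,c$ is $q$. By the definition of $F_z$, for suitable small $\varepsilon$ the set $O$ contains $z+\varepsilon q'$ with $q'$ as close to $q$ as we wish. For all $h$ near $0$, the vector $(h-q')/s$ is then within $\delta$ of $b+c$. Hence $z+\varepsilon h\in O$, which proves the claim.

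Now let $v_j\to z$ and $E(v_j)\to E'$. For large $j$ we have $v_j\in O$, so $\xi_y(v_j)$ and $\xi_w(v_j)$ lie in opposite closed quadrants of $E(v_j)$ by (\ref{eq:signs}). In the limit, $b$ and $c$ lie in opposite closed quadrants of $E'$. If $E'\neq E(z)$, a line of $E'$ passes through two opposite open quadrants of $E(z)$. We could then have chosen $b,c$ strictly on one side of that line, a contradiction. Pairs of lines form a compact set, so $E$ is continuous.

By (\ref{eq:xi}), ascent paths of $x$ do not leave a small ball about $x$. By (R2) and compactness, their flow carries any loop into this ball. So $A$ is simply connected, and the lines can be labeled and oriented continuously.
\end{proof}

Fix such a choice. The next lemma is the main use of incentives. It says that an agent's opinion on each local issue does not change as the alternative ascends to her peak.

\begin{lemma}\label{lem:key}
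Along every ascent path of $w$, the sign of $\sigma_k(w,\cdot)$, which may be zero, is constant.
\end{lemma}

\begin{proof}
The set of times at which $\sigma_k(w,\cdot)$ vanishes is closed, so it suffices to show that it is open. Suppose that $z\neq w$ and, say, $\sigma_1(w,z)=0<\sigma_2(w,z)$. Put $b=-\varepsilon(e_1(z)+e_2(z))$, $x=p(z,b)$, and $U=U(z,b)$.

\emph{Step 1: for small $\varepsilon$, ascent paths of $z$ do not leave $U$.} As $\varepsilon\to0$, the set $U$ shrinks to $z$, and $\nabla u_x\to0$ uniformly on $U$. Also $u_x$ is uniformly strongly concave near $z$. So there is $c>0$ such that $\nabla u_x(v)\cdot(z-v)\geq c|z-v|^2$ whenever $u_x(v)=u_x(z)$. By (\ref{eq:xi}), $\nabla u_x(v)\cdot\xi_z(v)>0$ at every such $v\neq z$, once $\varepsilon$ is small. Fix this $\varepsilon$.

\emph{Step 2: if $\sigma_1(w',z)>0$ and $\sigma_2(w',z)>0$, then $m(z,x,w')=z$.} The option set $O=\{m(z,y,w')\mid y\in A\}$ contains $z$. If the claim fails, $O\cap U$ contains some $v\neq z$. The ascent path of $z$ from $v$ stays in $O$ by (\ref{eq:signs}) and Lemma~\ref{lem:bony}, and it stays in $U$ by Step~1. This gives points $v_j\in O\cap U$, distinct from $z$, that converge to $z$. Let $h$ be a limit point of $(v_j-z)/|v_j-z|$. Lemma~\ref{lem:near}(a) gives $h_1+h_2\leq0$. For large $j$ we have $\sigma_k(w',v_j)>0$, so $\sigma_k(z,v_j)\leq0$ by (\ref{eq:signs}). By (\ref{eq:xi}), $h_1,h_2\geq0$. This contradicts $h\neq0$.

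\emph{Step 3.} Choose a neighborhood $\Omega$ of $z$ on which $\sigma_1(x,\cdot)<0$, $\sigma_2(x,\cdot)<0$, and $\sigma_2(w',\cdot)>0$ for all $w'$ near $w$. By (R1), there are $w'$ arbitrarily near $w$ with $\sigma_1(w',z)>0$. For these, the option set $I=\{m(y,x,w')\mid y\in A\}$ contains $z$ by Step~2. If $a$ is a normal to $I$ at $v\in\Omega$, then (\ref{eq:three}) reads
\[
\min\{a_k,\sigma_k(w',v)\}=0\quad(k=1,2).
\]
Hence $\sigma_1(w',v)\geq0$ and $\ip{a}{\xi_{w'}(v)}_v=0$. Apply Lemma~\ref{lem:bony} to $\xi_{w'}$ and to $-\xi_{w'}$. The ascent path of $w'$ through $z$ stays in $I$, forward and backward in time, as long as it is in $\Omega$. So $\sigma_1(w',\cdot)\geq0$ along it.

Letting $w'\to w$, we obtain $\sigma_1(w,\cdot)\geq0$ along the ascent path of $w$ on both sides of $z$. The same argument with $-e_1$ in place of $e_1$ gives the reverse inequality.
\end{proof}

A continuous vector field may have branching integral curves. The next lemma excludes this.

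\begin{lemma}\label{lem:lip}
The fields $e_1,e_2$ are locally Lipschitz.
\end{lemma}

\begin{proof}
We treat $e_2$ near a point $z_0$. Use affine coordinates $(r,s)$ with origin $z_0$ and basis $e_1(z_0),e_2(z_0)$. Fix a small $\rho>0$, and put $w_\tau=p(z_0,(\tau,\rho))$ for $|\tau|\leq\rho$. Let $S(\tau,z)$ be the slope $dr/ds$ of $\xi_{w_\tau}(z)$, so that $S(\tau,z_0)=\tau/\rho$. On a small square about $z_0$, the function $S$ is $C^1$, with $\partial_\tau S\geq c>0$ and $|S|,|\partial_rS|\leq K$. Shrinking the square, we find for each of its points $z$ exactly one $\tau(z)$ such that $\xi_{w_{\tau(z)}}(z)$ is a positive multiple of $e_2(z)$. It suffices to show that $\tau(\cdot)$ is Lipschitz near $z_0$.

There is $\eta>0$ such that, for $z$ near $z_0$, the ascent path of $w_{\tau(z)}$ through $z$ contains a graph $r=\gamma_z(s)$, $|s|\leq\eta$, inside the square. By Lemma~\ref{lem:key}, $\tau(\cdot)$ is constant on this graph. Suppose that $\delta=\tau(z')-\tau(z)>0$. Then $\Delta=\gamma_{z'}-\gamma_z$ never vanishes, and
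\[
\Delta'\geq c\delta-K|\Delta| .
\]
Let $s_0$ be the second coordinate of $z$, where we may assume $|s_0|\leq\eta/2$. If $\Delta>0$, integrate $(e^{Ks}\Delta)'\geq c\delta e^{Ks}$ over $[-\eta,s_0]$. If $\Delta<0$, integrate $(e^{-Ks}\Delta)'\geq c\delta e^{-Ks}$ over $[s_0,\eta]$. In both cases,
\[
\tfrac12c\eta e^{-2K\eta}\,\delta\leq|\Delta(s_0)|\leq(1+K)|z-z'| .\qedhere
\]
\end{proof}

\subsection{The chart}

\begin{lemma}\label{lem:chart}
There is a chart $\varphi$ such that, for all $w,z\in A$ and $k=1,2$,
\begin{equation}\label{eq:chart}
\sgn\sigma_k(w,z)=\sgn\bigl(\varphi_k(w)-\varphi_k(z)\bigr).
\end{equation}
The level sets of $\varphi_1$ and $\varphi_2$ are the maximal integral curves of $e_2$ and $e_1$, respectively. When all reports belong to the family, $f$ agrees with the median scheme in $\varphi$.
\end{lemma}

\begin{proof}
We construct $\varphi_1$; the construction of $\varphi_2$ is symmetric. Let $L(w)$ be the maximal integral curve of $e_2$ through $w$. By Lemma~\ref{lem:lip}, these curves partition $A$. Let $Z(w)=\{z\mid\sigma_1(w,z)=0\}$.

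\emph{Step 1: $Z(w)=L(w)$.} Let $z\in Z(w)\setminus\{w\}$. By Lemma~\ref{lem:key}, the ascent path of $w$ through $z$ lies in $Z(w)$ and has velocity $\sigma_2(w,\cdot)e_2$, with a coefficient of constant nonzero sign. By (R2) and (\ref{eq:xi}), it converges to $w$ exponentially, so its length from $z$ to $w$ is finite. It is therefore a piece of an integral curve of $e_2$ that reaches $w$. Hence $z\in L(w)$.

Conversely, let $\gamma$ parametrize $L(w)$. The set of $t$ with $\gamma(t)\in Z(w)$ is nonempty and closed. By the previous paragraph, it is open at every $t$ with $\gamma(t)\neq w$. By (\ref{eq:xi}) and the intermediate value theorem, a small circle about $w$ contains points of $Z(w)$ with each sign of $\sigma_2(w,\cdot)$. Their ascent paths reach $w$ along $\gamma$ from the two sides. So the set is also open where $\gamma(t)=w$, and $L(w)\subseteq Z(w)$.

In particular, $\sigma_1(w,\cdot)$ and $\sigma_1(\cdot,w)$ both vanish exactly on $L(w)$.

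\emph{Step 2: the two sides of $L(w)$.} Let $J^\pm=\{w\pm te_1(w)\mid0<t<r\}$ for a small $r$. By (\ref{eq:xi}), we have $\sigma_1(\cdot,w)>0>\sigma_1(w,\cdot)$ on $J^+$, and the reverse on $J^-$. Every $z\notin L(w)$ is joined to $J^+\cup J^-$ by a path that avoids $L(w)$. Indeed, follow the ascent path of $w$ until it is close to $w$, and then follow the integral curve of $e_2$, which is transversal to $e_1(w)$ there. Neither sign changes along this path. Therefore
\[
\sgn\sigma_1(z,w)=-\sgn\sigma_1(w,z),
\]
and the set $H(w)=\{z\mid\sigma_1(z,w)\geq0\}$ is connected.

\emph{Step 3: the order.} Write $z\unrhd w$ if $z\in H(w)$. This relation is complete and closed. To prove transitivity, let $z\unrhd y\unrhd x$. If $y\in L(x)$, then $z\unrhd x$, since $\sigma_1(z,\cdot)$ has constant sign on $L(x)$. Otherwise $\sigma_1(x,y)<0$, and so $\sigma_1(\cdot,y)<0$ on all of $L(x)$. The connected set $H(y)$ then misses $L(x)$. Hence $\sigma_1(\cdot,x)$ has the same sign at $z$ as at $y$, and again $z\unrhd x$.

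A closed, complete, and transitive relation on a subset of Euclidean space has a continuous representation \citep{debreu}. Let $\varphi_1$ be one. It satisfies (\ref{eq:chart}).

If $\varphi(w)=\varphi(z)$, then $\xi_w(z)=0$, so $w=z$. By (\ref{eq:med}) and (\ref{eq:chart}), $f$ selects the coordinatewise median in $\varphi$ at every profile from the family. Applied to $m$, this shows that the range of $\varphi$ is closed under medians of three points.
\end{proof}

By (\ref{eq:xi}) and (\ref{eq:chart}), a short move along the integral curve of $e_1$ raises $\varphi_1$ and keeps $\varphi_2$ fixed.

\subsection{The characterization}

It remains to treat the preferences outside the family, about which we know only their peaks. Betweenness now refers to the chart of Lemma~\ref{lem:chart}.

\begin{lemma}\label{lem:box}
Fix a coalition and arbitrary reports outside it, with $o(\cdot)$ and $O$ as in Lemma~\ref{lem:opt}. Suppose that some $q\in A$ satisfies $o(x)\in B(x,q)$ for all $x\in A$. Then $B(y,q)\subseteq O$ for every $y\in O$.
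\end{lemma}

\begin{proof}
If $a$ is a normal to $O$ at $z$, then $z\in B(p(z,ta),q)$ for small $t$. By (\ref{eq:chart}), $a_k\sigma_k(q,z)\leq0$ for both $k$.

Let $v\in B(y,q)$ and $K=\{k\mid\varphi_k(v)\neq\varphi_k(y)\}$. Let $\Omega$ be the open set on which $\sigma_k(v,\cdot)$ has the sign of $\sigma_k(v,y)$ for all $k\in K$. For these $k$, the function $\sigma_k(q,\cdot)$ has the same sign on $\Omega$, because $\varphi_k(v)$ lies between $\varphi_k(y)$ and $\varphi_k(q)$. So the locally Lipschitz field $V=\sum_{k\in K}\sigma_k(v,\cdot)e_k$ satisfies the hypothesis of Lemma~\ref{lem:bony} on $\Omega$. By Lemma~\ref{lem:key}, the ascent path of $v$ from $y$ stays in $\Omega$ and solves $\dot z=V(z)$. Hence it stays in $O$, and its limit $v$ belongs to $O$.
\end{proof}

\begin{lemma}\label{lem:all}
The function $f$ is the median scheme in $\varphi$ on all of $\calP^N$.
\end{lemma}

\begin{proof}
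Call a report \emph{extra} if it does not belong to the family. Call a profile a \emph{violation} if, in some coordinate, the peaks of a coalition of size $(n+1)/2$ lie strictly on one side of the outcome. We must show that there are no violations. By Lemma~\ref{lem:opt}(a), a violation persists when all reports outside the witnessing coalition are replaced by the outcome.

Take a violation with the fewest extra reports. By Lemma~\ref{lem:chart}, it has at least one. Let $z$ be its outcome and $S$ a witnessing coalition, and put $T=N\setminus S$. We may assume that $T$ reports $z$, and that every peak in $S$ has first coordinate above $\varphi_1(z)$. Among the agents with extra reports, let $j$ be one whose peak $q$ has the smallest first coordinate.

\emph{Step 1: we may assume that every other member of $S$ either makes an extra report or reports $q$.} Let $i\in S$ report $x_i$ from the family. If she reports any $x$ instead, the outcome lies in $B(x,z)$. Otherwise $T\cup\{i\}$ would lead to a violation with no extra report. Suppose that her option set contains some $y$ with $\varphi_1(y)>\varphi_1(z)$. By Lemma~\ref{lem:box}, it contains $B(y,z)$, and so it contains a short arc from $z$ along $e_1$. As $\sigma_1(x_i,z)>0$, she could manipulate.

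So when $i$ reports $q$, the first coordinate of the outcome does not rise, and $S$ still witnesses a violation. Let $T$ report the new outcome, call it $z$ again, and repeat for the next agent.

\emph{Step 2: if $T$ reports any $x$, the outcome lies in $B(x,q)$.} Otherwise $T$, together with any agent in $S$ whose peak is $q$, witnesses a violation. If some member of $S$ reports $q$ from the family, this leads to a violation with no extra report. If not, $S$ makes at least two extra reports, while $T\cup\{j\}$ leads to a violation with one. Both contradict minimality.

\emph{Step 3.} By Lemma~\ref{lem:box}, the option set of $T$ contains $B(z,q)$. So it contains a point $v$ with $\varphi_1(v)<\varphi_1(q)$ and $\varphi_2(v)=\varphi_2(q)$. When $T$ reports $v$, the outcome is $v$, while the median of the peaks is $q$. If $j$ now reports $q$ from the family, there are fewer extra reports, so the outcome is the median $q$. This is her peak, which contradicts strategy-proofness.
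\end{proof}

\begin{theorem}\label{thm:main}
Let $A\subseteq\R^d$ be open and connected, let $d,n\geq2$, and let the domain $\calP$ contain a regular family. A social choice function $f:\calP^N\to A$ is efficient, anonymous, and strategy-proof if and only if $d=2$, $n$ is odd, and there is a chart $\varphi$ such that
\begin{itemize}
\item[(a)] every preference in $\calP$ is weakly single-peaked in $\varphi$, and
\item[(b)] $f$ is the median scheme in $\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}. For necessity, Lemmas~\ref{lem:pss} and~\ref{lem:tan} give the restrictions on $d$ and $n$, and Lemmas~\ref{lem:chart} and~\ref{lem:all} give (b). Let agent 1 have a preference $\succsim_1\,\in\calP$ with peak $x$, and let $v\in B(x,z)$. Let half of the other agents report $v$ and half report $z$. Agent 1 obtains $v$ by telling the truth and $z$ by reporting $z$. Hence $v\succsim_1z$, which is (a).
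\end{proof}

\subsection{Cobb--Douglas preferences}

We return to the organizer. An event $[l,r]$ with $0<l<r<1$ divides the available time into shares $z=(l,r-l,1-r)$. Let $A$ be the open simplex of three shares, and let the domain consist of the preferences $u_x(z)=\sum_jx_j\log z_j$ for $x\in A$.

Fix $\theta\in(0,1)$ and put $c=(0,\theta,1)$. The equation $\sum_jz_j/(c_j-s)=0$ has one root $s_1\in(0,\theta)$ and one root $s_2\in(\theta,1)$. These are the classical sphero-conal coordinates of the point $(\sqrt{z_j})_j$. By partial fractions,
\begin{equation}\label{eq:conal}
z_j=\frac{(c_j-s_1)(c_j-s_2)}{\prod_{i\neq j}(c_j-c_i)} ,
\end{equation}
and $z\mapsto(s_1,s_2)$ is a chart onto $(0,\theta)\times(\theta,1)$.

\begin{proposition}\label{prop:cd}
Let $n\geq3$ be odd. On this domain, the efficient, anonymous, and strategy-proof social choice functions are exactly the median schemes in the following charts, up to a relabeling of the shares:
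\[
(s_1,s_2)\ \text{ for some }\theta\in(0,1),\qquad\text{or}\qquad\Bigl(z_1,\ \frac{z_2}{z_2+z_3}\Bigr).
\]
\end{proposition}

\begin{proof}
By (\ref{eq:conal}), $u_x$ equals $g(s_1)+g(s_2)$ plus a constant, where $g(s)=\sum_jx_j\log|c_j-s|$ is strictly concave on each of the two intervals. In the second chart, too, $u_x$ is a sum of strictly concave functions of the two coordinates on a rectangle. So Lemma~\ref{lem:suff} applies.

Conversely, let $f$ satisfy the axioms, and take the chart $\varphi$ of Lemma~\ref{lem:chart}. Ascent paths are straight by Example~\ref{ex:breg}, so Lemma~\ref{lem:key} makes the level curves of $\varphi_k$ convex, hence straight. Write the two level lines through $z$ as $\{v\mid\alpha\cdot v=0\}$ and $\{v\mid\beta\cdot v=0\}$, where $\alpha,\beta\in\R^3$. Here $\ip{a}{b}_z=\sum_ja_jb_j/z_j$, and orthogonality of the lines means that $\sum_jz_j\alpha_j\beta_j=0$. Thus $\mathbf1=(1,1,1)$, $\alpha$, and $\beta$ form an orthogonal basis for the weights $z$. With products taken entry by entry,
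\[
\{c\mid c\alpha\in\spn(\mathbf1,\alpha)\}=\Bigl\{c\Bigm|\sum_jz_jc_j\alpha_j\beta_j=0\Bigr\}=\{c\mid c\beta\in\spn(\mathbf1,\beta)\}.
\]
Both $\alpha$ and $\beta$ have at least two nonzero entries, so $\alpha\beta\neq0$, and this set is a plane containing $\mathbf1$. The outer expressions show that the plane is constant along both families of level lines. Since $\varphi$ is a local homeomorphism and $A$ is connected, the plane is the same for all $z$. After relabeling, it is spanned by $\mathbf1$ and either $c=(0,\theta,1)$ with $0<\theta<1$, or $c=(1,0,0)$.

In the first case, $(c_j-s)\alpha_j$ is independent of $j$ for some $s$. It is nonzero because $\alpha$ has two nonzero entries. So each level line has the form $\sum_jv_j/(c_j-s)=0$. In the second case, $\alpha_1=0$ or $\alpha_2=\alpha_3$, so each level line fixes $z_2/z_3$ or $z_1$. In either case, up to their order, the coordinates of $\varphi$ have the same level sets as those of a listed chart. They are therefore strictly monotone transformations of the listed coordinates, and they give the same median scheme.
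\end{proof}

\section{Concluding remarks}\label{sec:end}

On an open connected set of dimension at least two, with a domain that contains a regular family, the three axioms of \citet{yu} determine the form of the rule and the form of the domain together (Theorem~\ref{thm:main}). The only freedom lies in the coordinates, and Proposition~\ref{prop:cd} shows that the right ones need not be obvious. We close with the limits of the result.

\subsection{Smoothness}

Some smoothness is necessary. With $L_1$ preferences on $\R^d$ and odd $n$, the coordinatewise median minimizes the sum of distances. It therefore satisfies all three axioms in every dimension. The $L_p$ preferences with $p\neq2$ do not form a smooth family in our sense, so a domain consisting only of them is not covered; see \citet{stel} for strictly convex norms.

\subsection{Anonymity}

In two dimensions, anonymity cannot be replaced by the absence of a dictator. Take three agents with Euclidean preferences on $\R^2$, and two different pairs of orthogonal axes. Use the median in the first pair when the peaks $(x,y,w)$ are in counterclockwise order, and in the second pair otherwise. The rule is efficient and has no dictator, but it is not anonymous, so it is not a median scheme.

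It is also strategy-proof. Given $y\neq w$, an agent with peak $x$ receives her best point in a rectangle with diagonal $[y,w]$. Reports on her own side of the line $yw$ give points of this rectangle. A report on the other side gives a point of a right triangle on that side, with hypotenuse $[y,w]$. The projection of this point onto $[y,w]$ lies in her rectangle and is at least as close to $x$. We have not classified the non-anonymous rules in two dimensions.

\subsection{Alternative set and efficiency}

Our alternative set is open, so the closed interval model of \citet{yu} is covered only in its interior. Boundary outcomes need a separate argument. We also leave open which domains admit anonymous and strategy-proof rules when efficiency is weakened to unanimity.

\begin{thebibliography}{99}
\bibitem[Barber\`a et~al.(1993)]{bgs} Barber\`a, S., F. Gul, and E. Stacchetti (1993). Generalized median voter schemes and committees. \emph{Journal of Economic Theory} 61, 262--289.
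\bibitem[Barber\`a and Peleg(1990)]{bp} Barber\`a, S. and B. Peleg (1990). Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare} 7, 31--38.
\bibitem[Block(2010)]{block} Block, V. (2010). Efficient and strategy-proof voting over connected coalitions: A possibility result. \emph{Economics Letters} 108, 1--3.
\bibitem[Bony(1969)]{bony} Bony, J.-M. (1969). Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Annales de l'Institut Fourier} 19, 277--304.
\bibitem[Border and Jordan(1983)]{bj} Border, K. C. and J. S. Jordan (1983). Straightforward elections, unanimity and phantom voters. \emph{Review of Economic Studies} 50, 153--170.
\bibitem[Chatterji and Mass\'o(2018)]{cm} Chatterji, S. and J. Mass\'o (2018). On strategy-proofness and the salience of single-peakedness. \emph{International Economic Review} 59, 163--189.
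\bibitem[Chatterji et~al.(2013)]{css} Chatterji, S., R. Sanver, and A. Sen (2013). On domains that admit well-behaved strategy-proof social choice functions. \emph{Journal of Economic Theory} 148, 1050--1073.
\bibitem[Chatterji and Zeng(2019)]{cz} Chatterji, S. and H. Zeng (2019). Random mechanism design on multidimensional domains. \emph{Journal of Economic Theory} 182, 25--105.
\bibitem[Debreu(1954)]{debreu} Debreu, G. (1954). Representation of a preference ordering by a numerical function. In \emph{Decision Processes}, 159--165. Wiley.
\bibitem[Gershkov et~al.(2020)]{gms} Gershkov, A., B. Moldovanu, and X. Shi (2020). Monotonic norms and orthogonal issues in multidimensional voting. \emph{Journal of Economic Theory} 189, 105103.
\bibitem[Jia(2026)]{jia} Jia, J. (2026). Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394.
\bibitem[Kim and Roush(1984)]{kr} Kim, K. H. and F. W. Roush (1984). Nonmanipulability in two dimensions. \emph{Mathematical Social Sciences} 8, 29--43.
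\bibitem[Kramer(1972)]{kramer} Kramer, G. H. (1972). Sophisticated voting over multidimensional choice spaces. \emph{Journal of Mathematical Sociology} 2, 165--180.
\bibitem[Nehring and Puppe(2007)]{np} Nehring, K. and C. Puppe (2007). Efficient and strategy-proof voting rules: A characterization. \emph{Games and Economic Behavior} 59, 132--153.
\bibitem[Peters et~al.(1992)]{pss92} Peters, H., H. van der Stel, and T. Storcken (1992). Pareto optimality, anonymity, and strategy-proofness in location problems. \emph{International Journal of Game Theory} 21, 221--235.
\bibitem[Peters et~al.(1993)]{pss93} Peters, H., H. van der Stel, and T. Storcken (1993). Range convexity, continuity, and strategy-proofness of voting schemes. \emph{Zeitschrift f\"ur Operations Research} 38, 213--229.
\bibitem[Redheffer(1972)]{redheffer} Redheffer, R. M. (1972). The theorems of Bony and Brezis on flow-invariant sets. \emph{American Mathematical Monthly} 79, 740--747.
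\bibitem[Schneider(2014)]{schneider} Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press.
\bibitem[van der Stel(2000)]{stel} van der Stel, H. (2000). Strategy-proofness, Pareto optimality and strictly convex norms. \emph{Mathematical Social Sciences} 39, 277--301.
\bibitem[Yu(2026)]{yu} Yu, H. (2026). Strategy-proof voting schemes under single-peaked preferences over intervals. arXiv preprint, October 2026.
\bibitem[Zhou(1991)]{zhou} Zhou, L. (1991). Impossibility of strategy-proof mechanisms in economies with pure public goods. \emph{Review of Economic Studies} 58, 107--119.
\end{thebibliography}

\end{document}
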